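# Efficient estimation of the response density when the errors depend on some of the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In parametric regression with responses missing at random, the response density is known to be estimable efficiently at the rate $n^{1/2}$ if the errors are independent of the covariates. This article requires independence only conditionally on a $d$-dimensional part $Z$ of the covariates, so that the scale and shape of the error distribution may change with $Z$ in an unknown way. We assume that the conditional error densities are Lipschitz with bounded variance and Fisher information, that the regression function has conditional densities of bounded variation, and that these densities and the response probability are Hölder of order $\alpha$ in $Z$. For $\alpha>d/3$, and under regularity conditions on the design and the regression function, we construct an efficient estimator that obeys a functional central limit theorem in the supremum norm. Independent errors are the case $d=0$. The threshold is exact for this class: if $\alpha\le d/3$, no estimator is uniformly $n^{1/2}$-consistent in the supremum norm. For a linear model without missing responses we also find the minimax rate for every such $\alpha\ne d/5$.

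*Keywords:* conditional independence, heteroskedasticity, convolution estimator, canonical gradient, minimax rate.

*MSC:* 62G07, 62J02, 62G20

## 1. Introduction

We consider the regression model $Y=r_\vartheta(X)+\varepsilon$, in which $\vartheta$ is an interior point of a subset of $\mathbb R^p$. The data are $n$ independent copies of $(X,\delta Y,\delta)$. The indicator $\delta$ tells whether $Y$ is observed, and it is conditionally independent of $Y$ given $X$ (missing at random). The aim is to estimate the density $q$ of $Y$.

Müller (2012, Theorem 3) assumes that $\varepsilon$ and $X$ are independent. Then $q$ is the convolution of the densities of $\varepsilon$ and $r_\vartheta(X)$. She shows that a weighted convolution of kernel estimators is $n^{1/2}$-consistent in the supremum norm, and that it is efficient when an efficient estimator of $\vartheta$ is plugged in. Independence is a strong requirement, however. If the error variance changes with a single covariate, the convolution of the two marginal densities is in general no longer $q$.

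We ask how much independence is really needed. Let $Z$ be a known function of $X$ with values in $[0,1]^d$, typically a subvector, and assume only that

$$\varepsilon \text{ and } X \text{ are conditionally independent given } Z,\qquad E(\varepsilon\mid Z)=0. \tag{1.1}$$

For example, $X=(W,Z)$ may consist of a dose $W$ and patient characteristics $Z$. The dose may depend on $Z$, and so may the variance, skewness and tails of the error. The case $d=0$, in which $Z$ is constant, is Müller's model.

Let $f_z$ and $g_z$ be the conditional densities of $\varepsilon$ and $r_\vartheta(X)$ given $Z=z$. Then

$$q=E(q_Z),\qquad q_z=f_z*g_z .$$

This suggests combining fitted values and residuals only when their values of $Z$ are close. For a parameter value $\tau$ we set

$$\hat q_\tau(y)=\frac1n\sum_{i,j=1}^n w_{ij}\,k_b\{y-r_\tau(X_i)-Y_j+r_\tau(X_j)\}. \tag{1.2}$$

Here $k_b(y)=k(y/b)/b$ for a kernel $k$. The $w_{ij}$ are the weights of a piecewise polynomial regression on $Z$ among the complete cases, so $w_{ij}=0$ if $Y_j$ is missing.

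Suppose that $f_z$ is Lipschitz, that $g_z$ has bounded variation, and that both, as well as the response probability, are Hölder of order $\alpha$ in $z$. Under the further regularity conditions of Sections 2 and 4, we prove that a corrected version of (1.2) is efficient and asymptotically Gaussian in the supremum norm whenever $\alpha>d/3$. Its tuning does not involve $\alpha$, and the efficient estimator of $\vartheta$ that it needs is constructed as well. For $d=0$ this gives Müller's expansion, for our estimator, without her Lipschitz condition on the derivative of the error density. For $\alpha\le d/3$ we show that the rate $n^{1/2}$ cannot be attained uniformly over the class, even if $\vartheta$ is known and nothing is missing.

Estimators like (1.2) originate with Frees (1994); see also Giné and Mason (2007). Parametric rates for the response density in nonparametric regression are obtained by Escanciano and Jacho-Chávez (2012), Støve and Tjøstheim (2012), Schick and Wefelmeyer (2013), and Zhao and Hernandez-Bejarano (2026). Schick and Wefelmeyer reach efficiency through an additive correction, as we do. Li and Tu (2016) treat semiparametric regression, and Truquet (2016) allows heteroskedasticity in location-scale time series models. As far as we know, all earlier results of this kind require the error, or a standardized error, to be independent of the covariates.

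Our methods also draw on work on real-valued functionals. Series estimators have a bias that is a product of two approximation errors, with a further term caused by the estimated Gram matrix; see Donald and Newey (1994) and Newey and Robins (2018). Lower bounds based on random signs are developed in Birgé and Massart (1995) and Robins et al. (2009). In the latter paper the threshold for such functionals is $d/4$. The value $d/3$ arises here because we must localize in $y$ as well as in $Z$.

Section 2 contains the expansion of (1.2), and Section 3 introduces the correction. Section 4 treats efficiency and ends with the main result, Theorem 3. Section 5 shows that the threshold is sharp. The remaining proofs are in Section 6.

## 2. The uncorrected estimator

Write $R=r_\vartheta(X)$, $\dot r=\dot r_\vartheta(X)$ for the gradient, and $R_i,\dot r_i$ for their values at $X_i$. Put

$$\pi(z)=P(\delta=1\mid Z=z),\qquad \sigma^2(z)=E(\varepsilon^2\mid Z=z),\qquad \varrho(z)=E(\dot r\mid Z=z,\delta=1).$$

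Given $\mathcal D=(X_i,\delta_i)_{i\le n}$, the errors are independent with densities $f_{Z_i}$.

A map from $[0,1]^d$ into a Banach space is *Hölder of order $\alpha$ with constant $L$* if its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and the highest ones satisfy a Hölder condition with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. The following conditions are in force throughout Sections 2 to 4, for some $L\ge1$.

**Condition K.** The kernel $k$ is a symmetric, twice continuously differentiable density with compact support.

**Condition Z.** The density of $Z$ on $[0,1]^d$ lies between $1/L$ and $L$, and $\pi\ge1/L$.

**Condition F.** Every $f_z$ is Lipschitz with constant $L$. Its mean is zero, and its variance and Fisher information for location are at most $L$.

**Condition G.** The conditional density $g_z$ exists for every $z$ and has total variation at most $L$. We use right-continuous versions.

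**Condition S.** The maps $z\mapsto f_z\in L_\infty$, $z\mapsto g_z\in L_1$ and $z\mapsto\pi(z)$ are Hölder of order $\alpha$ with constant $L$.

**Condition R.** The map $\tau\mapsto r_\tau(x)$ is differentiable, $|\dot r_\tau(x)-\dot r_\vartheta(x)|\le a(x)|\tau-\vartheta|$, and $E|\dot r|^4+Ea^2(X)\le L$.

**Condition T.** An $n^{1/2}$-consistent estimator $\tilde\vartheta$ is available. We round it to the grid $n^{-1/2}\mathbb Z^p$.

The letter $C$ denotes constants that depend only on $L,\alpha,d,p$ and $k$. Undefined inverses and ratios are set to zero. We write $C_0$ for the space of continuous functions on $\mathbb R$ that vanish at infinity, with the supremum norm.

By Conditions F and G, the norms $\|f_z\|_\infty$, $\|f_z'\|_1$, $\|f_z'\|_2$ and $\|g_z\|_\infty$ are at most $C$, and $\sigma^2\ge1/C$. A convolution of two $L_2$ functions lies in $C_0$, so $q_z$, $q_z'$ and $q$ do. Moreover $q_z'=f_z'*g_z$ is Lipschitz with constant $L^2$, whence

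$$\|q*k_b-q\|_\infty\le Cb^2. \tag{2.1}$$

We now define the weights. Divide $[0,1]^d$ into $K=h^{-d}$ cubes $c$ of side $h$, called cells, and let $\nu=n/K$. Let $m=\lfloor d/3\rfloor$. For $z\in c$, let $P_c(z)$ be the vector of monomials of degree at most $m$ in $(z-z_c)/h$, where $z_c$ is the center of $c$. Outside $c$, let $P_c(z)=0$. Set

$$\hat\Sigma_c=\frac1\nu\sum_j\delta_jP_c(Z_j)P_c(Z_j)^\top,\qquad w_{ij}=\frac{\delta_j}\nu\sum_cP_c(Z_i)^\top\hat\Sigma_c^{-1}P_c(Z_j).$$

Since $m+1>d/3$, we may and do lower $\alpha$ so that $\alpha\le m+1$. If $d=0$, there is one cell, $\nu=n$, and $h^\alpha$ is to be read as zero. Our standard choice is

$$b=n^{-1/4}/\log n,\qquad 1/h=\big\lfloor(n^{3/4}/\log^4n)^{1/d}\big\rfloor. \tag{2.2}$$

For $\alpha>d/3$ it gives, with some $\kappa>0$,

$$\nu\ge n^{1/4}\log^4n,\qquad h^\alpha=O(n^{-1/4-\kappa}). \tag{2.3}$$

Put $\gamma_z=g_z/\pi(z)$, $\eta_n=(\nu b)^{-1}+h^\alpha$ and

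$$A_1(y)=\frac1n\sum_j\frac{\delta_j}{\pi(Z_j)}\{g_{Z_j}(y-\varepsilon_j)-q_{Z_j}(y)\},\qquad A_2(y)=\frac1n\sum_i f_{Z_i}(y-R_i)-q(y),$$

$$D(y)=E\big[f_Z'(y-R)\{\varrho(Z)-\dot r\}\big].$$

Theorem 1 follows from five lemmas, whose proofs are deferred to Section 6. Lemmas 2 to 4 hold for every $\alpha>0$ and all sequences with $n^{-1/3}\le b\le1/\log n$ and $\nu\ge\log^2n$.

**Lemma 1.** *Let $A\ge1$. Let $\xi_1,\dots,\xi_n$ be independent random functions on $\mathbb R$ with Lipschitz constants and $L_2$-norms at most $n^A$. Suppose that $\|\xi_j\|_\infty\le B$ and $\sum_jE\xi_j^2(y)\le v$ for all $y$. Put $S=\sum_j(\xi_j-E\xi_j)$ and $u=(v\log n)^{1/2}+B\log n+1/n$. Then, with a constant $C_A$ depending only on $A$,*

$$E\|S\|_\infty\le C_Au,\qquad P(\|S\|_\infty>C_Au)\le n^{-A}.$$

**Lemma 2.** *There is an event $\Omega_n$, determined by $(Z_i,\delta_i)_{i\le n}$ and of probability at least $1-C/n$, on which*

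$$|w_{ij}|\le C/\nu,\qquad \sum_i(|w_{ij}|+|w_{ji}|)\le C,\qquad \sum_jw_{ij}\phi(Z_j)=\phi(Z_i)$$

*for every $\phi$ that is a polynomial of degree at most $m$ on each cell. Moreover, $G_j=\sum_iw_{ij}k_b(\cdot-R_i)$ satisfies*

$$\frac1n\sum_j\|G_j-\delta_j\gamma_{Z_j}*k_b\|_2^2=O_p(\eta_n). \tag{2.4}$$

**Lemma 3.** *There are random functions $D_n$ with $\|D_n\|_\infty=O_p(1)$ such that, for every $n^{1/2}$-consistent $\hat\vartheta$,*

$$\|\hat q_{\hat\vartheta}-\hat q_\vartheta-D_n^\top(\hat\vartheta-\vartheta)\|_\infty=O_p\{n^{-1}b^{-3/2}(\log n)^{1/2}\}.$$

*The components of $D$ lie in $C_0$. If $\alpha>d/3$ and (2.2) holds, then $\|D_n-D\|_\infty=o_p(1)$.*

**Lemma 4.** *We have*

$$\|\hat q_\vartheta-(q+A_1+A_2)*k_b\|_\infty=O_p\Big\{\Big(\frac{\eta_n\log n}n\Big)^{1/2}+\frac{\log n}{nb}+h^{2\alpha}+\frac{h^\alpha\log n}\nu\Big\}.$$

*The last term can be omitted if no response is missing.*

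**Lemma 5.** *For $i=1,2$, the process $n^{1/2}A_i$ converges weakly in $\ell^\infty(\mathbb R)$ to a tight Gaussian process with paths in $C_0$. Also $E\|A_i\|_\infty\le Cn^{-1/2}$, and $\|A_i*k_b-A_i\|_\infty=o_p(n^{-1/2})$ as $b\to0$.*

**Theorem 1.** *Assume Conditions K, Z, F, G, S and R with $\alpha>d/3$, and choose $b$ and $h$ as in (2.2). If $\hat\vartheta$ is $n^{1/2}$-consistent, then*

$$\|\hat q_{\hat\vartheta}-q-A_1-A_2-D^\top(\hat\vartheta-\vartheta)\|_\infty=o_p(n^{-1/2}).$$

*Proof.* By (2.3) we have $\eta_n\log n\to0$, and both $h^{2\alpha}$ and $h^\alpha\log n/\nu$ are $o(n^{-1/2})$. By the choice of $b$, the remaining bounds in (2.1) and in Lemmas 3 and 4 are $o(n^{-1/2})$ too. Lemma 5 allows us to replace $A_i*k_b$ by $A_i$. □

## 3. Expansion of the corrected estimator

The estimator (1.2) does not use the constraint $E(\varepsilon\mid Z)=0$. To exploit it we subtract an estimator of

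$$A_3(y)=\frac1n\sum_j\delta_j\varepsilon_j\Gamma_{Z_j}(y),\qquad \Gamma_z=\frac{\bar q_z}{\pi(z)\sigma^2(z)},\qquad \bar q_z(y)=\int g_z(y-e)\,ef_z(e)\,de .$$

This term plays the role of the empirical likelihood weights in Müller (2012). A crude estimator of $\Gamma_z$ is enough, because the errors are conditionally centered.

Let $M=\lceil\log n\rceil$, and let $[e]$ denote $e$ truncated to $[-M,M]$. Divide $[0,1]^d$ into $M^d$ congruent cubes $Q$. Suppose $Q$ contains $n_Q$ observations, of which $N_Q$ are complete. With $\tilde\varepsilon_j=Y_j-r_{\tilde\vartheta}(X_j)$ and sums over the observations in $Q$, define

$$\hat\psi_Q=\frac1{N_Q}\sum\delta_j[\tilde\varepsilon_j]\,k_{1/M}(\cdot-\tilde\varepsilon_j),\qquad \hat g_Q=\frac1{n_Q}\sum k_{1/M}\{\cdot-r_{\tilde\vartheta}(X_j)\},\qquad \hat s_Q=\frac1{n_Q}\sum\delta_j[\tilde\varepsilon_j]^2 .$$

Set $\hat\Gamma_z=\hat\psi_Q*\hat g_Q/\hat s_Q$ for $z\in Q$. The corrected estimator is

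$$\hat q_*=\hat q_{\hat\vartheta}-\frac1n\sum_j\delta_j\{Y_j-r_{\hat\vartheta}(X_j)\}\hat\Gamma_{Z_j}. \tag{3.1}$$

Let $\mathbb H$ be the Sobolev space with squared norm $\|\phi\|_2^2+\|\phi'\|_2^2$. It embeds continuously in $C_0$. We write $O^*(c_n)$ for a term that is $O_p(c_n\log^sn)$ for some fixed $s$.

**Lemma 6.** *Let $\sigma^2$ be continuous. There are nonrandom $\Gamma^n_z$, constant in $z$ on each $Q$ and uniformly bounded in $\mathbb H$, such that $\Gamma_z^n\to\Gamma_z$ in $\mathbb H$ for every $z$ and*

$$\sup_z\|\hat\Gamma_z-\Gamma_z^n\|_{\mathbb H}=O^*(n^{-1/2}).$$

**Theorem 2.** *In addition to the assumptions of Theorem 1, let Condition T hold and let $\sigma^2$ be continuous. Put $D_*=D+E\{\varrho(Z)\bar q_Z/\sigma^2(Z)\}$. Then*

$$\|\hat q_*-q-A_1-A_2+A_3-D_*^\top(\hat\vartheta-\vartheta)\|_\infty=o_p(n^{-1/2}).$$

*Proof.* The residuals in (3.1) equal $\varepsilon_j-\dot r_j^\top(\hat\vartheta-\vartheta)$ up to $a(X_j)|\hat\vartheta-\vartheta|^2$. Their sums over the complete cases in the cubes $Q$, divided by $n$, are therefore $O^*(n^{-1/2})$ uniformly in $Q$. By Lemma 6, replacing $\hat\Gamma$ by $\Gamma^n$ costs $O^*(n^{-1})$.

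The average $n^{-1}\sum_j\delta_j\varepsilon_j(\Gamma^n_{Z_j}-\Gamma_{Z_j})$ is centered, and its second moment in $\mathbb H$ is $o(1/n)$ by dominated convergence. Finally, $n^{-1}\sum_j\delta_j\dot r_j\Gamma^n_{Z_j}$ has variance $O(1/n)$ in $\mathbb H$. Its mean tends to $E(\delta\dot r\Gamma_Z)=D_*-D$. Now apply Theorem 1. □

## 4. Efficiency and main result

Write $\ell=\ell(\varepsilon,Z)=-f_Z'(\varepsilon)/f_Z(\varepsilon)$, so that $E(\ell\mid Z)=0$ and $E(\varepsilon\ell\mid Z)=1$. Let

$$V=\dot r-\varrho(Z),\qquad \zeta=V\ell+\varrho(Z)\varepsilon/\sigma^2(Z),\qquad I=E(\delta\zeta\zeta^\top).$$

**Condition E.** The function $\sigma^2$ is continuous, $\varrho$ is Hölder of order $\alpha$, $E(|\dot r|^2\mid Z)$ is bounded, and $I$ is invertible.

We derive the canonical gradient of $q(y)$ in model (1.1) along the lines of Müller (2012). Let $\mathcal S$ be the space of square-integrable $s(\varepsilon,Z)$ with $E(s\mid Z)=E(\varepsilon s\mid Z)=0$. Let $\mathcal S_0$ consist of its bounded members that are continuous in the first argument.

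The space $\mathcal S_0$ is dense in $\mathcal S$. To see this, take continuous, compactly supported $\phi_1,\phi_2,\phi_3$. The determinant with rows $\phi_i(e)$, $E\{\phi_i(\varepsilon)\mid z\}$ and $E\{\varepsilon\phi_i(\varepsilon)\mid z\}$, multiplied by any bounded function of $z$, lies in $\mathcal S_0$. Let the $\phi_i$ run through a countable dense set. If $s\in\mathcal S$ is orthogonal to all these functions, then $s(\cdot,z)$, $1$ and $e$ are linearly dependent in $L_2(f_z)$ for almost every $z$. The two constraints then force $s=0$.

Now take a bounded centered $u(X)$, an $s\in\mathcal S_0$ and a $v\in\mathbb R^p$. Multiply the distribution of $X$ by $1+tu$ and $f_z$ by $1+ts(\cdot,z)$, and replace $\vartheta$ by $\vartheta+tv$. This path stays in model (1.1). By Conditions F and R it is differentiable in quadratic mean, with score $u+\delta s+\delta\ell\,\dot r^\top v$. By dominated convergence, the derivative of $q(y)$ at $t=0$ is

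$$E\{f_Z(y-R)u\}+E\{g_Z(y-\varepsilon)s\}-E\{f_Z'(y-R)\dot r\}^\top v. \tag{4.1}$$

Define

$$s_y=\frac{g_Z(y-\varepsilon)-q_Z(y)}{\pi(Z)}-\varepsilon\Gamma_Z(y),\qquad \Psi_y=f_Z(y-R)-q(y)+\delta s_y+D_*(y)^\top I^{-1}\delta\zeta .$$

**Lemma 7.** *Under Condition E, $\Psi_y$ is the canonical gradient of $q(y)$.*

*Proof.* Both $s_y$ and the components of $\lambda=\varrho(Z)\{\ell-\varepsilon/\sigma^2(Z)\}$ belong to $\mathcal S$, and $\delta\dot r\ell=\delta\zeta+\delta\lambda$. Hence $\Psi_y$ is in the closed linear span of the scores.

Since $E(V\mid Z,\delta=1)=0$, the vector $\delta\zeta$ is orthogonal to $\delta\mathcal S$. Both are orthogonal to all functions of $(X,\delta)$. Thus $E(\Psi_yu)$ and $E(\Psi_y\delta s)$ are the first two terms of (4.1). From $E\{g_Z(y-\varepsilon)\ell\mid Z\}=-q_Z'(y)$ we obtain

$$E(\Psi_y\delta\dot r\ell)=D_*(y)+E(\delta s_y\lambda)=D_*(y)-E\Big[\varrho(Z)\Big\{q_Z'(y)+\frac{\bar q_Z(y)}{\sigma^2(Z)}\Big\}\Big]=-E\{f_Z'(y-R)\dot r\}.$$

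This matches the third term. Perturbations of the missingness mechanism leave $q$ unchanged, and their scores are orthogonal to $\Psi_y$. □

It remains to find an estimator of $\vartheta$ with influence function $I^{-1}\delta\zeta$. We use a one-step estimator, as in Bickel (1982) and Schick (1993), and estimate $\ell$ through integration by parts, as in Cox (1985).

Fix smooth functions $\chi_1,\chi_2,\dots$ whose span is dense in $C_0(\mathbb R\times[0,1]^d)$. We require that $\chi_l(e,z)=0$ for $|e|>l$, and that all derivatives of $\chi_l$ of orders $0,\dots,d+2$ are bounded by one. Let $\chi=(\chi_1,\dots,\chi_M)^\top$, let primes denote derivatives in $e$, and put

$$\hat\ell=\hat\beta^\top\chi,\qquad \hat\beta=\Big\{\frac1n\sum_j\delta_j\chi\chi^\top(\tilde\varepsilon_j,Z_j)+\frac{\mathrm{Id}}M\Big\}^{-1}\frac1n\sum_j\delta_j\chi'(\tilde\varepsilon_j,Z_j).$$

Write $\tilde r_j=\dot r_{\tilde\vartheta}(X_j)$ and $\tilde V_j=\tilde r_j-\sum_iw_{ji}\tilde r_i$. For $z\in Q$ let $\hat\omega(z)=(n_Q\hat s_Q)^{-1}\sum_{Z_j\in Q}\delta_j\tilde r_j$. Our estimator is

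$$\hat\vartheta=\tilde\vartheta+\hat I^{-1}\frac1n\sum_j\delta_j\{\tilde V_j\hat\ell(\tilde\varepsilon_j,Z_j)+\hat\omega(Z_j)\tilde\varepsilon_j\}, \tag{4.2}$$

where $\hat I=n^{-1}\sum_j\delta_j\{\tilde V_j\hat\ell'(\tilde\varepsilon_j,Z_j)+\hat\omega(Z_j)\}\tilde r_j^\top$.

**Lemma 8.** *Let Condition E hold, let $\alpha>d/3$, and choose $h$ as in (2.2). Then (4.2) satisfies*

$$\hat\vartheta-\vartheta=I^{-1}\frac1n\sum_j\delta_j\zeta_j+o_p(n^{-1/2}).$$

We can now state the main result.

**Theorem 3.** *In model (1.1) with responses missing at random, assume Conditions K, Z, F, G, S, R, T and E with $\alpha>d/3$. Let $\hat q_*$ be the estimator (3.1), with $b$ and $h$ from (2.2) and $\hat\vartheta$ from (4.2). Then*

$$\sup_{y\in\mathbb R}\Big|\hat q_*(y)-q(y)-\frac1n\sum_{i=1}^n\Psi_y(X_i,\delta_iY_i,\delta_i)\Big|=o_p(n^{-1/2}).$$

*Hence $\hat q_*(y)$ is regular and efficient for every $y$. The process $n^{1/2}(\hat q_*-q)$ converges weakly in $C_0$ to a centered Gaussian process with covariance function $E(\Psi_y\Psi_{y'})$.*

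*Proof.* The expansion follows from Theorem 2 and Lemma 8. An asymptotically linear estimator whose influence function is the canonical gradient is regular and efficient (van der Vaart, 1998, Lemma 25.23), so Lemma 7 gives efficiency.

The terms $n^{1/2}A_1$ and $n^{1/2}A_2$ are covered by Lemma 5. The term $n^{1/2}A_3$ obeys the central limit theorem in the Hilbert space $\mathbb H$, and the components of $D_*$ lie in $C_0$. The sum is therefore asymptotically tight, with a Gaussian limit in $C_0$. Since $\hat q_*-q$ lies in this closed subspace of $\ell^\infty(\mathbb R)$, the convergence holds in $C_0$. □

For $d=0$, Condition S is void and $\Psi_y$ is the influence function in Theorem 3 of Müller (2012). Our conditions on the distribution then follow from hers, because an integrable Lipschitz derivative $f'$ is bounded.

## 5. Sharpness and discussion

The condition $\alpha>d/3$ is already necessary in the simplest linear model. Let $d\ge1$, $X=(W,Z)$ with $|W|\le1$, and $r_\vartheta(X)=\vartheta W$ with $|\vartheta|\le2$. Let $\mathcal P$ be the set of distributions in this model that satisfy (1.1), have responses missing at random, and fulfill Conditions Z, F, G and S with given $\alpha$ and $L$. Put

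$$t_n=\min\Big\{\Big(\frac{\log n}{n^2}\Big)^{2\alpha/(d+5\alpha)},\ \Big(\frac{\log n}n\Big)^{2/5}\Big\}.$$

For $\alpha\le d/3$ we have $n^{1/2}t_n\to\infty$. At the boundary $\alpha=d/3$, this product equals $(\log n)^{1/4}$ for large $n$.

**Theorem 4.** *Let $L$ be sufficiently large.*

*(a) If $\alpha>d/3$, then (1.2), with (2.2) and the least squares estimator $\hat\vartheta$, satisfies $\|\hat q_{\hat\vartheta}-q\|_\infty=O_p(n^{-1/2})$ uniformly over $\mathcal P$.*

*(b) If $\alpha\le d/3$, there is a $c_*>0$ such that*

$$\liminf_n\ \inf_{\check q}\ \sup_{P\in\mathcal P}P(\|\check q-q\|_\infty\ge c_*t_n)>0,$$

*where the infimum is over all estimators. This remains true if $\vartheta$ is known and no response is missing.*

*(c) If $\alpha\le d/3$ and $\alpha\ne d/5$, the rate $t_n$ is attained uniformly over the members of $\mathcal P$ without missing responses.*

*In particular, $q$ can be estimated in the supremum norm at the rate $n^{1/2}$, uniformly over $\mathcal P$, if and only if $\alpha>d/3$.*

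*Proof.* Part (b) is proved in Section 6. For the other parts, note that $P(|W|\le t)\le4Lt$ by Condition G and that $E\delta\ge1/L$. So $E(\delta W^2)\ge1/C$, and least squares is uniformly $n^{1/2}$-consistent. The $O_p$ bounds in Lemmas 2 to 4 come from Markov's inequality and Lemma 1, with constants that do not depend on $P$. Together with (2.1) and $E\|A_i\|_\infty\le Cn^{-1/2}$, they give (a).

For (c) with $\alpha>d/5$, take $b=t_n^{1/2}$ and $h^\alpha\asymp b$. Then $b\ge n^{-1/4}$, $\nu$ grows like a power of $n$, and $n\nu b^5\asymp\log n$. All bounds in (2.1) and in Lemmas 3 and 4 are now $O(b^2)$, since the last term in Lemma 4 is absent.

For $\alpha<d/5$, use $n^{-1}\sum_ik_b(\cdot-Y_i)$ with $b=(\log n/n)^{1/5}$. Its error is $O_p(b^2)$ by (2.1) and Lemma 1 with $v=B=C/(nb)$. □

With complete data there are thus three regimes. Above $d/3$, the parametric rate survives the dependence on $Z$. Between $d/5$ and $d/3$ it is lost, but (1.2) still converges faster than the rate $(\log n/n)^{2/5}$ of the ordinary kernel estimator. Below $d/5$, that estimator is already rate optimal.

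As an example for Theorem 3, take $r_\vartheta(X)=\vartheta_1W+\vartheta_2^\top Z$ with $\vartheta_1\ne0$, and let $W$ be uniform and independent of $Z$. Then $g_z$ is a shifted uniform density, and it is Lipschitz in $z$ in the $L_1$-norm. If $f_z$ and $\pi$ are also Lipschitz in $z$, Condition S holds with $\alpha=1$, which covers $d\le2$. Larger $d$ requires smoother conditional densities.

Some limitations should be noted. Condition G demands that the regression function still varies continuously once $Z$ is fixed, so one cannot take $Z=X$. The threshold $d/3$ is exact for Conditions F and G, and more smoothness in the arguments of $f_z$ and $g_z$ may lower it. For $\alpha\le d/3$ with missing responses, and for $\alpha=d/5$, we do not claim that $t_n$ is attained. Finally, (2.2) is an asymptotic choice, and we have not studied tuning in small samples.

## 6. Proofs

Throughout, $f_{b,z}=f_z*k_b$. Lemma 1 is applied componentwise and often conditionally. In every application, its bounds on Lipschitz constants and $L_2$-norms hold because $b\ge n^{-1/3}$.

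### Proof of Lemma 1

We use the following form of Rosenthal's inequality (Pinelis, 1994, Theorem 4.1). For independent centered $U_j$ and $N\ge2$, with an absolute constant $C$,

$$E\Big|\sum_jU_j\Big|^N\le C^N\Big\{\Big(N\sum_jEU_j^2\Big)^{N/2}+N^N\sum_jE|U_j|^N\Big\}.$$

Take $N=\lceil\log n\rceil+2$ and $v(y)=\sum_jE\xi_j^2(y)$. We obtain $E|S(y)|^N\le C^NN^2u^{N-2}v(y)$, where $\int v(y)\,dy\le n^{2A+1}$.

The function $S$ is Lipschitz with constant $2n^{A+1}$. Hence $|S|\ge|S(y_0)|/2$ on an interval of length $|S(y_0)|/(2n^{A+1})$ around any $y_0$. It follows that $\|S\|_\infty^{N+1}\le2^{N+1}n^{A+1}\int|S|^N$. Since $u^{-3}\le n^3$,

$$E\|S\|_\infty^{N+1}\le C^NN^2n^{3A+5}u^{N+1}\le(C_A'u)^{N+1}.$$

The inequalities of Jensen and Markov complete the proof. □

### Proof of Lemma 2

By Condition Z, the eigenvalues of $\Sigma_c=E\hat\Sigma_c$ lie in $[1/C,C]$. Let $\Omega_n$ be the event that every cell contains at most $C\nu$ observations and satisfies

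$$|\hat\Sigma_c-\Sigma_c|\le C(\log n/\nu)^{1/2}.$$

Bernstein's inequality and a union bound over the $K\le n$ cells give the stated probability. For large $n$, the bounds on the weights follow. Polynomials are reproduced because the $w_{ij}$ are least squares weights.

For a function $\phi$ of $z$ with values in a Banach space, define the population projection

$$(\Pi\phi)_z=P_c(z)^\top\Sigma_c^{-1}KE\{\pi(Z)P_c(Z)\phi_Z\},\qquad z\in c.$$

It satisfies $\sup_z\|(\Pi\phi)_z\|\le C\sup_z\|\phi_z\|$ and reproduces cellwise polynomials of degree at most $m$. By Taylor's theorem, for $\phi$ Hölder of order $\alpha$ with constant $C$,

$$\sup_z\|\phi_z-(\Pi\phi)_z\|\le Ch^\alpha,\qquad E[\pi(Z)P_c(Z)\{\phi_Z-(\Pi\phi)_Z\}]=0. \tag{6.1}$$

This applies to $\gamma$ in $L_1$. As $\gamma$ and $\Pi\gamma$ are bounded, $\|\gamma_z-(\Pi\gamma)_z\|_2^2\le Ch^\alpha$.

For $Z_j\in c$ we have

$$G_j=\delta_jP_c(Z_j)^\top\hat\Sigma_c^{-1}\hat\mu_c,\qquad \hat\mu_c=\frac1\nu\sum_iP_c(Z_i)k_b(\cdot-R_i).$$

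Here $P_c(z)^\top\Sigma_c^{-1}E\hat\mu_c=(\Pi\gamma)_z*k_b$, $\|E\hat\mu_c\|_2\le C$ and $E\|\hat\mu_c-E\hat\mu_c\|_2^2\le C/(\nu b)$. On $\Omega_n$, the left side of (2.4) is therefore at most

$$C\Big\{\frac1K\sum_c\|\hat\mu_c-E\hat\mu_c\|_2^2+\frac{\log n}\nu+h^\alpha\Big\}.$$

This is $O_p(\eta_n)$, because $b\le1/\log n$. □

### Proof of Lemma 3

We work on $\Omega_n$, with $\tau$ in a ball of radius $C_1n^{-1/2}$ around $\vartheta$, where $C_1$ is arbitrary but fixed. Put $\Delta_i=r_\tau(X_i)-R_i$. By Condition R, $\sup_\tau\sum_i\Delta_i^2=O_p(1)$. We have $\hat q_\tau-\hat q_\vartheta=\sum_j\xi_j$ with

$$\xi_j(y)=\frac1n\sum_iw_{ij}\{k_b(y-R_i-\varepsilon_j+\Delta_j-\Delta_i)-k_b(y-R_i-\varepsilon_j)\}.$$

Given $\mathcal D$, these functions are independent and bounded by $C/(nb)$. Since the $f_z$ are bounded and $\|k_b(\cdot+t)-k_b\|_2\le Cb^{-3/2}|t|$,

$$\sum_jE\{\xi_j^2(y)\mid\mathcal D\}\le\frac C{n^2b^3}\sum_j\Big(\sum_i|w_{ij}||\Delta_i-\Delta_j|\Big)^2\le\frac C{n^2b^3}\sum_i\Delta_i^2 .$$

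Apply Lemma 1 with $A=3p+1$ at each point of a grid of mesh $n^{-3}$ in the ball. Between grid points, $\sum_j\xi_j$ and its conditional mean change by $O_p(b^{-2}n^{-3})$. Hence, uniformly in $\tau$ and $y$, the sum differs from its conditional mean by $O_p\{n^{-1}b^{-3/2}(\log n)^{1/2}\}$.

The conditional mean is

$$\frac1n\sum_{i,j}w_{ij}\{f_{b,Z_j}(y-R_i+\Delta_j-\Delta_i)-f_{b,Z_j}(y-R_i)\}.$$

Because $|f_{b,z}'|\le L$ and $|f_{b,z}''|\le C/b$, it equals $D_n(y)^\top(\tau-\vartheta)+O_p\{1/(nb)\}$ uniformly, where

$$D_n(y)=\frac1n\sum_{i,j}w_{ij}f'_{b,Z_j}(y-R_i)(\dot r_j-\dot r_i).$$

Clearly $\|D_n\|_\infty\le Cn^{-1}\sum_i|\dot r_i|=O_p(1)$. This proves the expansion.

Now assume $\alpha>d/3$ and (2.2). The part of $D_n$ containing $\dot r_j$ is $n^{-1}\sum_j\dot r_j\,f'_{Z_j}*G_j$. By (2.4), the Cauchy–Schwarz inequality and the Lipschitz property of $q_z'$, it equals

$$\frac1n\sum_j\frac{\delta_j\dot r_j}{\pi(Z_j)}\,q'_{Z_j}+O_p(\eta_n^{1/2}+b).$$

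By the law of large numbers in $C_0$, it converges to $E\{\varrho(Z)q_Z'\}$.

For the part containing $\dot r_i$, polynomial reproduction and Condition S give

$$\Big\|\sum_jw_{ij}f'_{b,Z_j}-f'_{b,Z_i}\Big\|_\infty\le Ch^\alpha\|k_b'\|_1\le Ch^\alpha/b\to0 .$$

It remains to treat $n^{-1}\sum_i\dot r_if'_{b,Z_i}(y-R_i)$. Truncating $\dot r_i$ at $n^{1/2}$ changes nothing with probability tending to one, and it changes the mean by $o(1)$ uniformly. Lemma 1, with $v=C/n$ and $B=Cn^{-1/2}$, shows that this average is uniformly within $o_p(1)$ of $\bar D*k_b$, where $\bar D(y)=E\{\dot rf_Z'(y-R)\}$.

Given $Z=z$, the expectation defining $\bar D$ is the convolution of $f_z'$ with $u\mapsto g_z(u)E(\dot r\mid Z=z,R=u)$. The latter has squared $L_2$-norm at most $LE(|\dot r|^2\mid Z=z)$. Thus the components of $\bar D$ lie in $C_0$, and $\bar D*k_b\to\bar D$ uniformly. Since $D=E\{\varrho(Z)q_Z'\}-\bar D$, the lemma follows. □

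### Proof of Lemma 4

We have $\hat q_\vartheta(y)=n^{-1}\sum_jG_j(y-\varepsilon_j)$. Write

$$G_j=\delta_j\gamma_{Z_j}*k_b+(G_j-\delta_j\gamma_{Z_j}*k_b)$$

and center conditionally on $\mathcal D$. The first part gives exactly $A_1*k_b$. To the second part we apply Lemma 1 on $\Omega_n$. Here $B=C/(nb)$ and, by (2.4) and the boundedness of $f_z$, $v=O_p(\eta_n/n)$. This accounts for the first two terms of the bound.

We turn to $E(\hat q_\vartheta\mid\mathcal D)$. Let $\phi_z=f_{b,z}-(\Pi f_b)_z$. By (6.1), $\|\phi_z\|_\infty\le Ch^\alpha$. The Lipschitz constant and the $L_2$-norm of $\phi_z$ are at most $C$. On $\Omega_n$, polynomial reproduction yields

$$E(\hat q_\vartheta\mid\mathcal D)=(q+A_2)*k_b-T_1+T_2,$$

$$T_1(y)=\frac1n\sum_i\phi_{Z_i}(y-R_i),\qquad T_2(y)=\frac1n\sum_{i,j}w_{ij}\phi_{Z_j}(y-R_i).$$

The orthogonality in (6.1) gives

$$ET_1=E[\pi(Z)\,\phi_Z*\{\gamma_Z-(\Pi\gamma)_Z\}],$$

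so $\|ET_1\|_\infty\le Ch^{2\alpha}$. By Lemma 1,

$$\|T_1-ET_1\|_\infty=O_p(u_n),\qquad u_n=h^\alpha(\log n/n)^{1/2}+1/n.$$

The term $u_n$ is dominated by the first two terms of the bound.

Define $w^0_{ij}$ and $T_2^0$ like $w_{ij}$ and $T_2$, with $\Sigma_c$ in place of $\hat\Sigma_c$. Then

$$(T_2-T_2^0)(y)=\frac1n\sum_{c,i}P_c(Z_i)^\top(\hat\Sigma_c^{-1}-\Sigma_c^{-1})\hat v_c(y-R_i),\qquad \hat v_c=\frac1\nu\sum_j\delta_jP_c(Z_j)\phi_{Z_j}.$$

Each $\hat v_c$ is centered, by (6.1). Lemma 1 and a union bound give

$$\max_c\|\hat v_c\|_\infty=O_p\{h^\alpha(\log n/\nu)^{1/2}+1/n\}.$$

Hence $\|T_2-T_2^0\|_\infty=O_p(h^\alpha\log n/\nu+1/n)$.

The terms of $T_2^0$ with $i=j$ contribute at most $Ch^\alpha/\nu$. For the others we use the standard decoupling device. Their sum is four times the average, over all subsets $\mathcal A$ of $\{1,\dots,n\}$, of

$$U_{\mathcal A}(y)=\sum_{j\notin\mathcal A}\frac1n\sum_{i\in\mathcal A}w^0_{ij}\phi_{Z_j}(y-R_i).$$

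Given the observations in $\mathcal A$, the summands in $j$ are independent, and they are centered by (6.1). They are bounded by $Ch^\alpha N_{\mathcal A}/(n\nu)$, where $N_{\mathcal A}$ is the largest number of observations from $\mathcal A$ in one cell. The probability bound for $\Omega_n$ gives $EN_{\mathcal A}\le C\nu$. Lemma 1 therefore yields $E\|U_{\mathcal A}\|_\infty\le Cu_n$ for every $\mathcal A$. This proves the general bound.

Finally, suppose that no response is missing. Then

$$(T_1-T_2)(y)=\frac1n\sum_i\phi_i^\circ(y-R_i),\qquad \phi_i^\circ=\phi_{Z_i}-\sum_jw_{ij}\phi_{Z_j}.$$

On $\Omega_n$ we have $\|\phi_i^\circ\|_\infty\le Ch^\alpha$ and $\sum_iP_c(Z_i)\phi_i^\circ=0$. Condition on $Z_1,\dots,Z_n$. The conditional mean is $n^{-1}\sum_i\phi_i^\circ*g_{Z_i}$, and we may subtract from $g_{Z_i}$ its cellwise Taylor polynomial. So this mean is $O(h^{2\alpha})$. The deviation from it is $O_p(u_n)$ by Lemma 1. □

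### Proof of Lemma 5

Write $g_z=g_z^+-g_z^-$ and $f_z=f_z^+-f_z^-$ with nondecreasing functions bounded by $C$. Then $A_1$ and $A_2$ are finite combinations of centered empirical means of the functions

$$\frac{\delta g_Z^\pm(y-\varepsilon)}{\pi(Z)},\qquad \frac{\delta\,(f_Z*g_Z^\pm)(y)}{\pi(Z)},\qquad f_Z^\pm(y-R).$$

Each such function $U_y$ is bounded and nondecreasing in $y$. Since $f_z$ and $g_z$ are bounded, $EU_y$ is Lipschitz in $y$. Consequently $E(U_y-U_{y'})^2\le C|y-y'|$. Dividing the range of $EU_y$ into pieces of length $t^2$ gives $O(t^{-2})$ brackets of $L_2$-size $Ct$.

A bounded class with these bracketing numbers is Donsker, and the expected supremum of its empirical process is at most $C$ (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35). Asymptotic equicontinuity gives the claim about $A_i*k_b$, as $k$ has compact support. The limits have continuous paths. They vanish at infinity because the variances of $n^{1/2}A_i(y)$ are at most $Cq(y)$. □

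### Proof of Lemma 6

Let $[\cdot]f_z$ denote the function $e\mapsto[e]f_z(e)$. Put

$$\psi_Q=E([\cdot]f_Z\mid Z\in Q,\delta=1)*k_{1/M},\qquad g_Q=E(g_Z\mid Z\in Q)*k_{1/M},\qquad s_Q=E(\delta[\varepsilon]^2\mid Z\in Q),$$

and $\Gamma_z^n=\psi_Q*g_Q/s_Q$ for $z\in Q$. Since the $f_z$ are bounded, $s_Q\ge1/C$.

The summands of $\hat\psi_Q$ and $\hat g_Q$ are $\mathbb H$-valued functions of a residual or a fitted value. They are bounded and Lipschitz, with constants that are powers of $M$. The same holds for the real summands of $\hat s_Q$. There are $M^d$ cubes, each with $P(Z\in Q,\delta=1)\ge M^{-d}/C$. Replacing $\tilde\vartheta$ by $\vartheta$ and then using Chebyshev's inequality shows that $\hat\psi_Q-\psi_Q$, $\hat g_Q-g_Q$ and $\hat s_Q-s_Q$ are $O^*(n^{-1/2})$, uniformly in $Q$. The rate for $\hat\Gamma$ follows from $\|u*v\|_{\mathbb H}\le\|u\|_{\mathbb H}\|v\|_1$.

Now fix $z$, let $Q$ be the cube containing it, and put $\psi_z(e)=ef_z(e)$. We have $\|\psi_Q\|_2\le C$ and

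$$\int e^2(f_z-f_{z'})^2\,de\le2L\|f_z-f_{z'}\|_\infty.$$

Hence $\psi_Q\to\psi_z$ in $L_2$. Also $g_Q\to g_z$ in $L_1$, and the Fourier transforms of these functions are bounded by $\min(1,L/|t|)$. By Plancherel's theorem and dominated convergence, $\psi_Q*g_Q$ is bounded in $\mathbb H$ and converges to $\bar q_z$ there. Finally, $s_Q\to\pi(z)\sigma^2(z)$, by continuity of $\sigma^2$ for the upper limit and Fatou's lemma for the lower one. □

### Proof of Lemma 8

With probability arbitrarily close to one, $\tilde\vartheta$ lies in a set of boundedly many grid points at distance $O(n^{-1/2})$ from $\vartheta$. We may therefore replace it by a nonrandom sequence $\tau=\vartheta+O(n^{-1/2})$. We work on $\Omega_n$ and write $\|x\|_n^2=n^{-1}\sum_j\delta_j|x_j|^2$.

*The estimated functions.* Put

$$\beta^n=\{E(\delta\chi\chi^\top)+\mathrm{Id}/M\}^{-1}E(\delta\chi'),\qquad \ell^n=\chi^\top\beta^n.$$

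Integration by parts gives $E(\delta\chi')=E(\delta\chi\ell)$. So $\beta^n$ minimizes $E\{\delta(\chi^\top\beta-\ell)^2\}+|\beta|^2/M$. As the span of the $\chi_l$ is dense,

$$E\{\delta(\ell^n-\ell)^2\}\to0. \tag{6.2}$$

For $z\in Q$ let $\omega^n(z)=E(\delta\dot r\mid Z\in Q)/s_Q$. These functions converge boundedly to $\varrho/\sigma^2$. The matrices inverted in $\hat\beta$ and $\beta^n$ have inverses of norm at most $M$. As in the proof of Lemma 6, we get $|\beta^n|=O^*(1)$, $|\hat\beta-\beta^n|=O^*(n^{-1/2})$ and $\|\hat\omega-\omega^n\|_\infty=O^*(n^{-1/2})$.

*The linear term.* Restricted to the complete cases, $H=(w_{ij})$ is an orthogonal projection with diagonal entries at most $C/\nu$. We have $\tilde V=(\mathrm{Id}-H)\tilde r$ and $\tilde r=(\tilde r-\dot r)+V+\varrho$. Given all $(Z_i,\delta_i)$, the $V_j$ of the complete cases are independent and centered, with bounded variances. Hence

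$$\|\tilde V-V\|_n=O_p(n^{-1/2}+\nu^{-1/2}+h^\alpha)=O_p(n^{-1/8}).$$

The function $\bar\chi_l(z)=\int\chi_l(e,z)f_z(e)\,de$ is Hölder of order $\alpha$ with constant $Cl$. So the entries of $(\mathrm{Id}-H)\bar\chi_l$ are at most $Clh^\alpha$. Write $\chi_{lj}^\circ=\chi_l(\varepsilon_j,Z_j)-\bar\chi_l(Z_j)$. Then

$$\frac1n\sum_j\delta_j\tilde V_j\chi_l(\varepsilon_j,Z_j)=\frac1n\sum_j\delta_jV_j\chi_{lj}^\circ+\frac1n\sum_j\delta_j(\tilde V_j-V_j)\chi_{lj}^\circ+\frac1n\sum_j\delta_j\tilde r_j\{(\mathrm{Id}-H)\bar\chi_l\}_j .$$

The following bounds hold uniformly in $l\le M$. The first term on the right is $O^*(n^{-1/2})$. The second is centered given $\mathcal D$ and is $O^*(n^{-5/8})$. In the third, the parts $\tilde r-\dot r$ and $V$ contribute $O^*(n^{-1/2}h^\alpha)$. The part $\varrho$ may be replaced by $(\mathrm{Id}-H)\varrho$, so it contributes $O^*(h^{2\alpha})$. By (2.3), the last two terms are thus smaller than $n^{-1/2}$ by a power of $n$.

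Multiplying by $\hat\beta_l$ and summing over $l$, we find

$$\frac1n\sum_j\delta_j\tilde V_j\hat\ell(\varepsilon_j,Z_j)=\frac1n\sum_j\delta_jV_j\{\ell^n(\varepsilon_j,Z_j)-E(\ell^n\mid Z_j)\}+o_p(n^{-1/2}).$$

By (6.2) and Condition E, the braces may be replaced by $\ell(\varepsilon_j,Z_j)$. The argument in the proof of Theorem 2 allows us to replace $\hat\omega$ by $\varrho/\sigma^2$ in $n^{-1}\sum_j\delta_j\hat\omega(Z_j)\varepsilon_j$. Thus

$$\frac1n\sum_j\delta_j\{\tilde V_j\hat\ell(\varepsilon_j,Z_j)+\hat\omega(Z_j)\varepsilon_j\}=\frac1n\sum_j\delta_j\zeta_j+o_p(n^{-1/2}). \tag{6.3}$$

*The Newton step.* By Condition R, $\Delta_j=\varepsilon_j-\tilde\varepsilon_j$ satisfies $\max_j|\Delta_j|=O_p(n^{-1/4})$ and $\|\Delta\|_n=O_p(n^{-1/2})$. Moreover $\Delta_j=\tilde r_j^\top(\tau-\vartheta)+O\{a(X_j)/n\}$, and $\|\hat\ell'\|_\infty+\|\hat\ell''\|_\infty=O^*(1)$. A Taylor expansion around $\tilde\varepsilon_j$ shows that the average in (4.2) equals the left side of (6.3) minus $\hat I(\tau-\vartheta)$, up to $O^*(n^{-3/4})$.

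It remains to prove $\hat I\to I$ in probability. Replacing $\tilde V,\tilde r,\tilde\varepsilon,\hat\ell,\hat\omega$ by $V,\dot r,\varepsilon,\ell^n,\omega^n$ changes $\hat I$ by $O^*(n^{-1/8})$. The resulting average has variance $O^*(1/n)$, since $E|\dot r|^4<\infty$. Integrating by parts and using (6.2), we see that its mean is

$$E(\delta VV^\top\ell^n\ell)+E\{\delta\omega^n(Z)\varrho(Z)^\top\}\to E(\delta VV^\top\ell^2)+E\{\delta\varrho\varrho^\top(Z)/\sigma^2(Z)\}=I .$$

Inserting these results in (4.2) gives the expansion. □

### Proof of Theorem 4(b)

*The distributions.* Let $\vartheta=1$ and $\delta=1$, and let $Z$ be uniform. Observing the data is then equivalent to observing $(Z_i,W_i,\varepsilon_i)$. Fix a smooth, positive, symmetric density $f_0$ with Gaussian tails that equals $1/4$ on $[0,1]$. Fix smooth nonzero functions $\psi$ and $\phi$, supported in $(0,1)$ and $(0,1)^d$, bounded by one and with integral zero. Let $\psi$ be symmetric about $1/2$.

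Put $J=\lceil t_n^{-1/2}\rceil$, $1/h=\lceil J^{1/\alpha}\rceil$, $K=h^{-d}$ and $a_n=c_0/J$, where $c_0$ is small. Let $\psi_j(e)=\psi(Je-j)$ for $0\le j<J$, and let $\phi_c$ be $\phi$ rescaled to the cell $c$. For signs $\lambda_{cj},\mu_{cj}\in\{-1,1\}$, let $\varepsilon$ and $W$ be conditionally independent given $Z=z$, with densities

$$f_z=f_0\Big\{1+a_n\sum_{c,j}\lambda_{cj}\phi_c(z)\psi_j\Big\},\qquad g_z=1_{[0,1)}\Big\{1+a_n\sum_{c,j}\mu_{cj}\phi_c(z)\psi_j\Big\}.$$

Each $\psi_j$ has vanishing integral and first moment. The supports are disjoint, $a_nJ=c_0$, and $a_nh^{-\alpha}\le2^\alpha c_0$. Hence all these distributions belong to $\mathcal P$ if $L$ is large enough.

*Separation.* Let $q_0=f_0*1_{[0,1)}$. Put $y_l=(l+1)/J$ for $l$ in $\mathcal L=\{\lceil J/2\rceil,\dots,J-1\}$. We have $\psi_j*\psi_{j'}(y_l)=\|\psi\|_2^2/J$ if $j+j'=l$, and zero otherwise. The terms of $q$ that are linear in $a_n$ vanish, because $\int\phi=0$. With $c_1=\|\phi\|_2^2\|\psi\|_2^2/4$ we therefore get

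$$q(y_l)-q_0(y_l)=c_1a_n^2\Lambda_l,\qquad \Lambda_l=\frac1{KJ}\sum_c\sum_{j=0}^l\lambda_{cj}\mu_{c,l-j}.$$

Under the null prior, all signs are independent and uniform. For $s\in\mathcal L$, prior $s$ differs from it only by setting $\mu_{c,s-j}=\lambda_{cj}$ for all $c$ and all $j\le s$. Let $\bar P_0$ and $\bar P_s$ be the resulting laws of the sample.

Under prior $s$ we have $\Lambda_s\ge1/2$. For $l\ne s$, the summands of $\Lambda_l$ are products over distinct pairs of independent signs, so $E\Lambda_l^2\le1/(KJ)$. Thus $\max_{l\ne s}|\Lambda_l|\le1/4$ with probability at least $1-16/K$. On this event, $\|\check q-q\|_\infty<c_1a_n^2/8$ implies that $s$ is the maximizer of $l\mapsto(\check q-q_0)(y_l)$.

*Information.* Condition on the $Z_i$ and on the intervals $[j/J,(j+1)/J)$, if any, that contain the $\varepsilon_i$ and the $W_i$. The law of these data does not depend on the signs. Errors outside $[0,1)$ carry no further information.

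Let $N_{cj}$ be the number of observations in cell $c$ whose error lies in interval $j$. Define $N_{cj}'$ in the same way for $W$. The positions of those $N_{cj}$ errors, rescaled to $(0,1)$, have the joint density

$$p_\pm=\prod_i\{1\pm a_n\phi_c(Z_i)\psi(e_i)\}$$

according to the sign $\lambda_{cj}$. Write $p_\pm=\Phi\pm\Theta$. By subadditivity of the squared Hellinger distance,

$$\int\frac{\Theta^2}\Phi\le\int(p_+^{1/2}-p_-^{1/2})^2\le2a_n^2N_{cj}.$$

The same holds for the group of values of $W$ with index $(c,s-j)$, whose densities we denote by $\Phi'\pm\Theta'$.

The two groups have joint density $\Phi\Phi'$ under $\bar P_0$ and $\Phi\Phi'+\Theta\Theta'$ under $\bar P_s$. Their chi-square divergence is therefore at most $4a_n^4N_{cj}N'_{c,s-j}$. Different pairs of groups are conditionally independent under both laws, and unpaired groups have the same distribution under both. Since

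$$E(N_{cj}N'_{c,s-j})\le\frac{n^2}{(KJ)^2}+\frac n{KJ^2},$$

the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\bar P_s,\bar P_0)\le4c_0^4\Big(\frac{n^2}{KJ^5}+\frac n{J^5}\Big)\le8c_0^4\log n .$$

The last step uses $K\ge J^{d/\alpha}$ and the definition of $t_n$.

Let $s$ be uniform on $\mathcal L$. By Fano's inequality, any procedure identifies $s$ with probability at most

$$\frac{\max_s\mathrm{KL}(\bar P_s,\bar P_0)+\log2}{\log|\mathcal L|}.$$

For large $n$ we have $\log|\mathcal L|\ge(\log n)/6$, so this is at most $1/2$ if $c_0$ is small. Consequently, every estimator satisfies

$$\sup_{P\in\mathcal P}P(\|\check q-q\|_\infty\ge c_1a_n^2/8)\ge1/2-16/K .$$

Since $K\to\infty$ and $a_n^2\asymp t_n$, the proof is complete. □
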